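# On packing and covering polyhedra of circulant clutters without consecutive ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** By results of G. Argiroffo and S. Bianchi and of N.E. Aguilera, the vertices of the fractional packing and covering polyhedra of a consecutive ones circulant clutter are uniform, that is, their nonzero coordinates are equal. Their denominators are at most the size of an edge. We prove converses to these results. Let $S$ be a set of integers with minimum $0$, maximum $d$ and greatest common divisor $1$ which is not an interval, and consider its translates in $\mathbb Z_n$. For $n\ge 5d$, the packing polyhedron has a vertex with at least $t=\lfloor n/(5d)\rfloor$ distinct nonzero coordinates and denominator at least $2^t$. The covering polyhedron has a nonuniform vertex for all large $n$. It has exponentially large denominators provided some root of $\sum_{s\in S}z^s$ is not a root of unity. As an application, for $k\ge3$ and prime $n>20^{k-1}$, the consecutive ones clutter is, up to isomorphism, the only circulant clutter on $\mathbb Z_n$ with edges of size $k$ whose packing polyhedron has only uniform vertices.

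*Keywords:* Circulant clutter, Polyhedral combinatorics, Fractional vertex, Sumset

## 1. Introduction

For a clutter $\mathscr C$ on $n$ elements, the fractional set packing and set covering polyhedra are

$$P_{\mathrm p}(\mathscr C)=\{x\in\mathbb R^n_+ : x(R)\le 1\text{ for every edge }R\},$$

$$P_{\mathrm c}(\mathscr C)=\{x\in\mathbb R^n_+ : x(R)\ge 1\text{ for every edge }R\},$$

where $x(R)=\sum_{i\in R}x_i$. We call a vertex $x$ *uniform* if its nonzero coordinates are all equal. Its *denominator* is the least positive integer $q$ for which $qx$ is integral.

Given a nonempty proper subset $A$ of $\mathbb Z_n$, the *circulant clutter* $\mathscr C_n(A)$ has the translates of $A$ as edges. Taking $A=\{0,\dots,k-1\}$ gives the consecutive ones clutter $\mathscr C_n^k$. Cornuéjols and Novick [11] determined when $\mathscr C_n^k$ is ideal or minimally nonideal, and Argiroffo and Bianchi [2] found the fractional vertices of its covering polyhedron. Aguilera [1, Section 4] characterized all vertices of both polyhedra. In particular:

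**Theorem 1.1.** *If $x$ is a vertex of $P_{\mathrm c}(\mathscr C_n^k)$ or of $P_{\mathrm p}(\mathscr C_n^k)$, there is an integer $k'$, $1\le k'\le k$, such that every nonzero coordinate of $x$ equals $1/k'$.*

The packing half was obtained from the covering half through a theorem of Shepherd [14], which for circulant clutters reads:

**Theorem 1.2.** *The map $x\mapsto x/(\mathbf 1\cdot x-1)$ is a bijection from the vertices of $P_{\mathrm p}(\mathscr C_n(A))$ other than $\mathbf 0$ and the unit vectors to the vertices of $P_{\mathrm c}(\mathscr C_n(\mathbb Z_n\setminus A))$.*

The clutters of Theorem 1.1 have two features, cyclic symmetry and consecutive ones. Much of their theory survives without the first, as shown for circular matrices by Eisenbrand, Oriolo, Stauffer and Ventura [12] and by Bianchi, Nasini, Tolomei and Torres [3,4].

Here we ask whether the second can be relaxed. Other circulants occur among partitionable graphs (Chvátal, Graham, Perold and Whitesides [8]) and Lehman matrices (Cornuéjols, Guenin and Tunçel [10]). One might therefore expect Theorem 1.1 to extend to sets such as $\{0,1\}+\{0,4\}$, which are symmetric and tile an interval. We show that it extends to no other fixed set.

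A *pattern* is a finite set $S\subset\mathbb Z$ with $\min S=0$ and $\gcd S=1$. We always write

$$d=\max S,\qquad k=|S|,\qquad f(z)=\sum_{s\in S}z^s .$$

The condition on the gcd is only a normalization, since multiplying $S$ by a constant produces disjoint copies of a clutter of the form $\mathscr C_{n'}(S)$. The only patterns which are arithmetic progressions are the intervals.

Our main result settles the packing case.

**Theorem 1.3.** *Let $S$ be a pattern which is not an interval, $n\ge5d$, and $t=\lfloor n/(5d)\rfloor$. Then $P_{\mathrm p}(\mathscr C_n(S))$ has a vertex with at least $t$ distinct nonzero coordinates and with denominator at least $2^t$.*

By Hadamard's inequality, no denominator exceeds $k^{n/2}$. Hence the largest denominator is at most $k$ if $S$ is an interval, and is $2^{\Theta(n)}$ for every other fixed pattern.

For covering we obtain a full converse as regards uniformity, and large denominators under a condition on $f$. Recall that the *Mahler measure* of an algebraic integer $\alpha$ is $\mu(\alpha)=\prod\max\{1,|\alpha'|\}$, the product being over the conjugates $\alpha'$ of $\alpha$.

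**Theorem 1.4.** *Let $S$ be a pattern which is not an interval.*

(i) *For all large $n$, $P_{\mathrm c}(\mathscr C_n(S))$ has a nonuniform vertex.*

(ii) *If $f$ divides no polynomial $z^L-1$ with $L\ge1$, the largest denominator of a vertex of $P_{\mathrm c}(\mathscr C_n(S))$ tends to infinity with $n$.*

(iii) *If $\alpha$ is a root of $f$ of degree $e$, and $n>3d$, then $P_{\mathrm c}(\mathscr C_n(S))$ has a vertex with denominator at least*

$$\frac{\mu(\alpha)^{(n-2d-1)/e}}{2k(d+1)} .$$

*This is exponential in $n$ unless $\alpha$ is a root of unity. If $S\ne d-S$, then $\alpha$ can be chosen with $\mu(\alpha)>1.32$.*

Large denominators are familiar when the clutter may be designed freely. See Chung, Füredi, Garey and Graham [7], or Borgwardt et al. [6] for the related notion of circuit imbalance. Chaining copies of a small configuration that halves a value is a standard way of producing them. The difficulty here is to find such a configuration among the translates of an arbitrary given set. We know of no earlier result of this kind.

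In Section 2 we describe two such configurations and show how to chain them. In Section 3 we prove that a pattern containing neither of them is an interval, which gives Theorem 1.3. Section 4 treats covering, where the unused edges must also be covered and different arguments are needed. In Section 5 we give applications to circulant clutters of prime order and to complements of patterns, and state what remains open.

Throughout, $[a,b]$ is an interval of integers, and $2S=S+S$ and $3S=S+S+S$ are sumsets. General background on clutters can be found in [9].

## 2. Dividers

In this section and the next we work in $\mathbb Z$, with a fixed pattern $S$. A *row* is a set $i+S$ with $i\in\mathbb Z$. The *traces* on a finite set $U\subset\mathbb Z$ are its intersections with the rows, and its *span* is $\max U-\min U$.

**Definition 2.1.** A finite set $U$ is a *divider of ratio $\rho$* in either of the following cases.

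(a) $|U|=\rho+2\ge4$, and the maximal traces on $U$ are its subsets of size $|U|-1$.

(b) $\rho=2$ and $U$ consists of distinct points $v_0,\dots,v_{2l},p$, where $l\ge1$ and $p$ is the least or the greatest of them. The maximal traces on $U$ are $\{v_{2l},v_0,p\}$ and the pairs $\{v_{j-1},v_j\}$, $1\le j\le 2l$.

**Lemma 2.2.** *Suppose there is a divider of ratio $\rho$ and span less than $3d$. If $t\ge1$ and $n\ge5td$, then $P_{\mathrm p}(\mathscr C_n(S))$ has a vertex whose coordinates include $\varepsilon,\rho\varepsilon,\dots,\rho^{t-1}\varepsilon$, for some $\varepsilon$ with $0<\varepsilon\le\rho^{-t}$.*

**Proof.** We define vectors $x(\varepsilon)\in\mathbb R^U$ and select some traces.

- In case (a), $x(\varepsilon)$ is $1-\rho\varepsilon$ at $\max U$ and $\varepsilon$ elsewhere. We select the maximal traces containing $\max U$.
- In case (b), $x(\varepsilon)$ is $\varepsilon$ at $v_j$ for even $j$, $1-\varepsilon$ at $v_j$ for odd $j$, and $1-2\varepsilon$ at $p$. We select all maximal traces.

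Call a point *light* if its coordinate has the form $c\varepsilon$, and *heavy* if it has the form $1-c\varepsilon$. In both cases $c$ is its *rate*. The following hold.

(1) The solutions of the equations $x(T)=1$, for $T$ selected, are exactly the vectors $x(\varepsilon)$, $\varepsilon\in\mathbb R$.

(2) For all small $\varepsilon\ge0$, $x(\varepsilon)$ is nonnegative and has sum at most $1$ on every trace.

(3) Some light point has rate $1$, and the rates of $\min U$ and $\max U$ are $1$ and $\rho$ in some order.

Replacing $S$ by $d-S$ and $U$ by $-U$ gives an isomorphic clutter, so we may assume that $\max U$ has rate $\rho$.

If the two extreme points are both light or both heavy, we add to $U$ the point $\max U+d$, with coordinate $1-x_{\max U}(\varepsilon)$. The only new maximal trace is $\{\max U,\max U+d\}$, and we select it. Thus we may assume that (1)–(3) hold, that one extreme point is light and the other heavy, and that the span is less than $4d$.

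Take translates $U_0,\dots,U_{t-1}$ of $U$ with $\min U_{i+1}=\max U_i+d$, and let $W$ be their union. A row meeting two of them has trace $\{\max U_i,\min U_{i+1}\}$ on $W$, for some $i$. We select these pairs too. If each $U_i$ carries the vector $x(\varepsilon_i)$, the equation of such a pair is $\varepsilon_{i+1}=\rho\varepsilon_i$. So the selected equations define a line in $\mathbb R^W$, on which $U_i$ carries $x(\rho^i\varepsilon)$. For small $\varepsilon\ge0$ its points satisfy all packing inequalities.

The span of $W$ is less than $(5t-1)d\le n-d$, so no row meets two of the sets $W+jn$, $j\in\mathbb Z$. Hence $W$ embeds in $\mathbb Z_n$ with the same nonempty traces. Setting the coordinates outside $W$ to zero and imposing the selected equations defines a face of $P_{\mathrm p}(\mathscr C_n(S))$. This face is a segment $0\le\varepsilon\le\varepsilon^*$ of the line, with $\varepsilon^*>0$.

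The endpoint at $\varepsilon^*$ is a vertex, and by (3) it has a coordinate $\rho^i\varepsilon^*$ in each $U_i$. The point $\max W$ has rate $\rho^t$ and its coordinate lies between $0$ and $1$, so $\rho^t\varepsilon^*\le1$. □

## 3. Patterns without dividers

Let $D=S-S$. Two distinct integers are *adjacent* if they lie in a common row, that is, if their difference is in $D$. A *clique* is a set of pairwise adjacent integers. Integers at distance greater than $d$ are never adjacent.

We draw a sequence of consequences from the following hypothesis.

**Assumption 3.1.** $S$ is a pattern with no divider of span less than $3d$.

**Lemma 3.2.** *Under Assumption 3.1, if $h\in[0,d]$ and both $h$ and $d-h$ are in $D$, then $h\in S$. Consequently $S=d-S$, and*

$$h\in D\iff d-h\in 2S\iff d+h\in 2S\qquad\text{for all }h\in\mathbb Z, \tag{3.1}$$

$$2S\cap D=S. \tag{3.2}$$

**Proof.** Suppose $h\notin S$. Then $\{0,h,d\}$ is a clique. It lies in no row, since $S$ is the only row containing $0$ and $d$. Let $p$ be the least element of a row containing $0$ and $h$. This row is not $S$, so $-d<p<0$ and $p$ is not adjacent to $d$. Then $(v_0,v_1,v_2)=(0,d,h)$ and $p$ form a divider of type (b) and span less than $2d$, a contradiction.

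Taking $h=d-s$ with $s\in S$ gives $S=d-S$. Therefore $D=2S-d=d-2S$, which is (3.1). If $h\in2S\cap D$, then $0\le h\le d$, and $d-h\in D$ by (3.1), so $h\in S$. The reverse inclusion in (3.2) holds because $0\in S$. □

**Lemma 3.3.** *Under Assumption 3.1, every clique lies in a row.*

**Proof.** Let $U$ be a minimal clique lying in no row. Its span is at most $d$. If $|U|\ge4$, it is a divider of type (a). Hence $U=\{u,v,w\}$ with $u<v<w$. Let $R=i+S$ be a row containing $u$ and $v$, so that $w\notin R$.

If $w$ is not adjacent to $i$, then $i<u$, and we put $p=i$. Otherwise $i<w<i+d$. Lemma 3.2 with $h=w-i$ then shows that $w$ is not adjacent to $i+d$, and we put $p=i+d$.

In both cases $p$ belongs to $R$, lies outside $[u,w]$, and is not adjacent to $w$. So $(v_0,v_1,v_2)=(u,w,v)$ and $p$ form a divider of type (b) and span at most $2d$, a contradiction. □

The maximal traces on a set are now its maximal cliques. To exhibit a divider of type (b), it is therefore enough to find an induced odd cycle of length at least $5$, together with a larger point adjacent to two consecutive points of the cycle and to no other.

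Let $B=2S\setminus S$. The elements of $B$ are positive, and by (3.2) none is in $D$.

**Lemma 3.4.** *Under Assumption 3.1, $(B+B)\cap D=\emptyset$.*

**Proof.** Suppose $h,h'\in B$ and $h+h'\in D$. Then $h,h'<d$, and $h'=s+s'$ with $s,s'\in S$ and $0<s,s'<d$. Put

$$(v_0,\dots,v_4)=(d,\ 0,\ -d,\ -h,\ h'),\qquad p=d+s .$$

The distances between cyclically consecutive $v_j$ are $d$, $d$, $d-h$, $h+h'$ and $d-h'$. They are in $D$, by (3.1) and our supposition. The other distances are $2d$, $d+h$, $d+h'$, $h$ and $h'$, and none is in $D$.

The point $p$ is adjacent to $v_0$ and $v_4$, since $p-v_0=s$ and $p-v_4=d-s'$. Its distance to the remaining points exceeds $d$. We have found a divider of span $2d+s<3d$, a contradiction. □

**Lemma 3.5.** *Under Assumption 3.1, $3S\subset 2S\cup(d+2S)$.*

**Proof.** Suppose $w\in3S$, $w\notin2S$ and $w-d\notin2S$. The map $w\mapsto3d-w$ preserves $3S$ and interchanges $2S$ and $d+2S$, so we may assume $w\le3d/2$.

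Write $w=s_1+s_2+s_3$ with $s_1\le s_2\le s_3$ in $S$, and let $h=s_1+s_2$. The conditions on $w$ give $s_1>0$, $s_3<d$ and $h\in B$. Also $h\le2w/3\le d$, and so $h<d$.

We first check that $w\notin D$. Otherwise $w+s\in S$ for some $s\in S$, that is, $h+(s_3+s)\in S$. If $s_3+s\in S$, this gives $h\in D$, contrary to (3.2). If $s_3+s\in B$, it contradicts Lemma 3.4.

Now put

$$(v_0,\dots,v_6)=(d,\ 0,\ -d,\ h-2d,\ w-2d,\ w-d,\ h),\qquad p=d+s_1 .$$

The distances between cyclically consecutive $v_j$ are

$$d,\quad d,\quad d-h,\quad s_3,\quad d,\quad d-s_3,\quad d-h,$$

which are nonzero elements of $D$. Of the other fourteen differences, eight exceed $d$:

$$\begin{aligned}
&v_0-v_2=v_6-v_3=2d,\qquad v_0-v_3=3d-h,\qquad v_0-v_4=3d-w,\\
&v_1-v_3=2d-h,\qquad v_6-v_2=d+h,\qquad v_5-v_3=d+s_3,\qquad v_6-v_4=2d-s_3 .
\end{aligned}$$

The remaining six are

$$v_0-v_5=v_1-v_4=2d-w,\qquad v_5-v_1=v_4-v_2=w-d,\qquad v_6-v_1=h,\qquad v_5-v_2=w .$$

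By (3.1), $2d-w\notin D$ because $w-d\notin2S$, and $w-d\notin D$ because $w\notin2S$. We already know that $h,w\notin D$. Hence the $v_j$ are distinct and induce a cycle of length $7$.

The point $p$ is larger than all of them. It is adjacent to $v_0$ and $v_6$, since $p-v_0=s_1$ and $p-v_6=d-s_2$. It is not adjacent to $v_1,\dots,v_4$, which are at most $0$. Finally, $p-v_5=(d-s_2)+(d-s_3)$ is in $2S$. If it were in $D$, it would be in $S$ by (3.2). By symmetry we would then have $s_2+s_3-d\in S$, and so $w-d\in2S$, which is false.

We have found a divider of span $p-v_3=3d-s_2<3d$, a contradiction. □

**Theorem 3.6.** *Under Assumption 3.1, $S$ is an interval.*

**Proof.** Let $M$ be the set of all finite sums of elements of $S$. Lemma 3.5 has two consequences. First, $3S\cap[0,d]\subset2S$, and induction on the number of summands gives

$$M\cap[0,d]=2S\cap[0,d]. \tag{3.3}$$

Second, the image of $2S$ in $\mathbb Z_d$ is closed under adding elements of $S$. As $\gcd S=1$, this image is all of $\mathbb Z_d$. So for $0<h<d$ one of $h$ and $d+h$ is in $2S$, and by (3.1),

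$$h\in M\quad\text{or}\quad d-h\in M. \tag{3.4}$$

Let $a$ be the least positive element of $S$. If $a=1$, then $[0,d]\subset2S$ by (3.3). Hence $[0,d]\subset D$ by (3.1), and $S=[0,d]$ by (3.2).

Suppose $a\ge2$. Notice that if $M$ contains $a$ consecutive integers, it contains all larger integers. None of $1,\dots,a-1$ is in $M$, so $[d-a+1,d]\subset M$ by (3.4). Thus the largest integer $F$ outside $M$ satisfies $1\le F\le d-a$.

By (3.3), $[F+1,d]\subset2S$, and so $[0,d-F-1]\subset D$ by (3.1). This interval is therefore a clique, and by Lemma 3.3, $S$ contains an interval $I=[j,j+d-F-1]$. Since $I\subset M$ has at least $a$ elements, $j>F$. Hence $I$ ends at $d$ and contains $d-1$. By symmetry $1\in S$, a contradiction. □

Theorem 1.3 follows from Theorem 3.6 and Lemma 2.2, since a vertex with a positive coordinate at most $2^{-t}$ has denominator at least $2^t$.

**Example 3.7.** Table 1 gives a divider of each of the four shapes used above.

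**Table 1.** Some patterns and their dividers.

| $S$ | Lemma | Divider |
|---|---|---|
| $\{0,1,3\}$ | 3.2 | $v=(0,3,2)$, $p=-1$ |
| $\{0,2,3,4,5,6,8\}$ | 3.3 | $\{0,1,5,6\}$, of type (a) |
| $\{0,1,4,5\}$ | 3.4 | $v=(5,0,-5,-2,2)$, $p=6$ |
| $\{0,1,10,11\}$ | 3.5 | $v=(11,0,-11,-20,-19,-8,2)$, $p=12$ |

## 4. Vertices of the covering polyhedron

In this section we reflect $\mathbb Z_n$, so that the edges become $R_j=j-S$. We let $z$ act on sequences by $(zx)_j=x_{j-1}$. Then $x(R_j)=(fx)_j$, and sequences vanishing at negative indices may be treated as power series in $z$.

For $m\ge2d$, define

$$Q_m=\{x\in\mathbb R_+^{[0,m]} : (fx)_j\ge1\text{ for }d\le j\le m\},$$

and let $F_m$ be the face on which $(fx)_j=1$ for all these $j$. Every index occurs in one of these equations, so $F_m$ is a polytope with coordinates between $0$ and $1$. It contains the positive vector $\frac1k\mathbf 1$, so its affine hull is the whole solution set of the equations.

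**Lemma 4.1.** *If $n\ge m+d+1$, every vertex of $Q_m$ is the restriction of a vertex of $P_{\mathrm c}(\mathscr C_n(S))$. If $n\ge m+3d+2$, the latter vertex may be chosen with a coordinate equal to $1$.*

**Proof.** The projection of $P_{\mathrm c}(\mathscr C_n(S))$ onto the coordinates in a set $V$ is defined by nonnegativity and by the edges contained in $V$. Each of its vertices is the image of a vertex.

For the first claim take $V=[0,m]$, for which the projection is $Q_m$. For the second take $V=[0,m]\cup R_{m+2d+1}$. No edge meets both parts, so the projection is the product of $Q_m$ and a polyhedron whose vertices are the unit vectors. □

**Proof of Theorem 1.4(iii).** Let $m=n-d-1$, and write

$$(z-1)f(z)=\sum_l b_lz^l,\qquad c(z)=\frac{(z-1)f(z)}{z-\alpha}=\sum_{i=0}^dc_iz^i .$$

Then

$$c_i=\sum_{l>i}b_l\alpha^{l-i-1}=-\sum_{l\le i}b_l\alpha^{l-i-1}.$$

So $c_i\in\mathbb Z[\alpha]$, and every conjugate of $c_i$ has modulus at most $\sum_l|b_l|\le2k$. Here we use the first expression for conjugates with $|\alpha'|\le1$, and the second for the others.

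For $x\in F_m$ and $d\le j\le m$, put $\xi_j=(cx)_j$. For $d<j\le m$ we have $\xi_{j-1}-\alpha\xi_j=(fx)_{j-1}-(fx)_j=0$. Hence

$$\xi_d=\alpha^{m-d}\xi_m. \tag{4.1}$$

The linear span of $F_m$ consists of the vectors $y$ for which $fy$ is constant on $[d,m]$. The last $d+1$ entries of such a vector can be chosen freely. Therefore $\xi_m\ne0$ at some vertex $x$ of $F_m$. Let $q$ be its denominator.

All conjugates of $\xi_d$ and $\xi_m$ have modulus at most $C=2k(d+1)$. By (4.1), the embedding $\alpha\mapsto\alpha'$ sends $\xi_m$ to a number of modulus at most $C\max\{1,|\alpha'|\}^{-(m-d)}$. Since $q\xi_m$ is a nonzero algebraic integer, taking its norm gives

$$1\le(qC)^e\mu(\alpha)^{-(m-d)}.$$

Together with Lemma 4.1, this is the stated bound.

By Kronecker's theorem, $\mu(\alpha)>1$ unless $\alpha$ is a root of unity. If $S\ne d-S$, some irreducible factor of $f$ differs from plus or minus its reciprocal polynomial. Smyth [15] proved that a nonzero algebraic integer with such a minimal polynomial has Mahler measure at least $1.3247\ldots$, the real root of $z^3-z-1$. □

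Since $0,d\in S$, any $d$ consecutive entries extend uniquely to a two-sided solution of $fx=\mathbf 1$, and likewise to one of $fy=\mathbf 0$. Let $g$ be the solution of $fg=\mathbf 0$ with

$$g_0=1,\qquad g_{-1}=\dots=g_{-d+1}=0,$$

and let $\gamma=\sum_{j\ge0}g_jz^j$. Then $f\gamma=1$ as power series.

The next lemma uses the pigeonhole argument by which tilings of $\mathbb Z$ are shown to be periodic (see Newman [13]).

**Lemma 4.2.** *Suppose there is $q$ such that, for infinitely many $m$, all vertices of $Q_m$ have denominator at most $q$. Then the two-sided solutions of $fx=\mathbf 1$ and of $fy=\mathbf 0$ have a common period $L$, and $f$ divides $z^L-1$.*

**Proof.** The coordinates of these vertices range over a fixed finite set. So for one large such $m$, every vertex of $F_m$ has two equal blocks of $d$ consecutive entries. Its two-sided extension is then periodic. Let $L$ be a common period for the finitely many vertices of $F_m$.

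Every solution of $fx=\mathbf 1$ is an affine combination of these extensions, and every solution of $fy=\mathbf 0$ is a difference of two solutions of $fx=\mathbf 1$. So all of them have period $L$. In particular, $(1-z^L)\gamma=(1-z^L)/f$ is a polynomial. □

Lemmas 4.1 and 4.2 give Theorem 1.4(ii). For part (i) we study the following situation.

**Assumption 4.3.** $S$ is a pattern such that $Q_m$ has only 0–1 vertices, for every $m\ge2d$.

Under this assumption we fix a period $L>d$ as in Lemma 4.2. Moreover, every $x\in Q_m$ with $x\le\mathbf 1$ is a convex combination of 0–1 points of $Q_m$. Indeed, $x$ dominates a convex combination of vertices, and zeros can be raised to ones in the required proportion, one coordinate at a time.

A *fractional tiling* is a nonnegative two-sided solution of $fx=\mathbf 1$, and a *tiling* is a 0–1 solution. A *walk* with *instructions* $t_1,\dots,t_r\in\mathbb Z$ is a sequence of fractional tilings $x^0,\dots,x^r$ such that

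$$x^i=x^{i-1}+\lambda_iz^{t_i}g,\qquad\lambda_i\ge0 .$$

We call $\lambda_i$ the *length* of the $i$th step. The walk is *integral* if every $x^i$ is a tiling. In that case each length is $0$ or $1$, since $g_0=1$.

**Lemma 4.4.** *Under Assumption 4.3, every walk is a convex combination of integral walks with the same instructions.*

**Proof.** Instructions matter only modulo $L$. With $t_0=0$, we may thus assume $t_i\ge t_{i-1}+L$ for $1\le i\le r$. Let $t_{r+1}=t_r+L$ and $m=t_{r+1}-1$. On $[0,m]$ define

$$x=x^0+\sum_{i=1}^r\lambda_iz^{t_i}\gamma .$$

This vector agrees with $x^i$ on $[t_i,t_{i+1}-1]$, so $\mathbf 0\le x\le\mathbf 1$. For $d\le j\le m$, the value $(fx)_j$ is $1+\lambda_i$ if $j=t_i$, and is $1$ if $j$ is not an instruction.

Hence $x$ is a convex combination, with positive weights, of 0–1 points $X\in Q_m$. Each of them has $(fX)_j=1$ whenever $j$ is not an instruction. Put $\Lambda_i=(fX)_{t_i}-1\ge0$, and let $X^0$ be the two-sided solution of $fX^0=\mathbf 1$ which agrees with $X$ on $[0,d-1]$. Then

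$$X=X^0+\sum_{i=1}^r\Lambda_iz^{t_i}\gamma\qquad\text{on }[0,m],$$

since both sides have the same first $d$ entries and the same image under $f$ on $[d,m]$.

Define $X^i=X^{i-1}+\Lambda_iz^{t_i}g$. Each $X^i$, $0\le i\le r$, has period $L$ and agrees with $X$ on $[t_i,t_{i+1}-1]$, so it is a tiling. Finally, the weighted averages of $X^0$ and $\Lambda_i$ are $x^0$ and $\lambda_i$. □

Write $g=g^+-g^-$ and $\gamma=\gamma^+-\gamma^-$ for the decompositions into positive and negative parts.

**Lemma 4.5.** *Under Assumption 4.3, $g^+$ is a tiling and $g^-=zg^+$.*

**Proof.** For small $\lambda>0$, the sequences $\frac1k\mathbf 1$ and $\frac1k\mathbf 1+\lambda g$ form a walk. By Lemma 4.4, there are tilings $X$ and $X'$ with $X'=X+g$. So $g$ has entries in $\{0,\pm1\}$, $g^+\le X'$ and $g^-\le X$. It follows that

$$fg^+\le\mathbf 1,\qquad fg^-\le\mathbf 1. \tag{4.2}$$

We claim that $1\in S$. Otherwise, let $a\ge2$ be the least positive element of $S$, and $b$ the least element of $S$ not divisible by $a$. Comparing coefficients in $f\gamma=1$ gives $g_j=0$ when $0<j<b$ and $a\nmid j$, and then $g_a=g_b=-1$. Both $a$ and $b$ lie in $R_{a+b}$, contradicting (4.2).

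By (4.2), the series $Y=f\gamma^+=1+f\gamma^-$ has 0–1 coefficients. Also $Y_0=1$ and

$$f\cdot(z\gamma^+-\gamma^-)=1-(1-z)Y. \tag{4.3}$$

Suppose $Y$ has a zero coefficient, the first being $Y_j$. Then the right side of (4.3) has lowest term $z^j$, and hence so does $z\gamma^+-\gamma^-$. This gives $g^+_{j-1}=1$. As $1\in S$, we get $Y_j\ge g^+_{j-1}=1$, a contradiction.

Therefore $Y=1/(1-z)$, and $\gamma^-=z\gamma^+$ by (4.3). The lemma follows because $g$ is periodic. □

**Theorem 4.6.** *Under Assumption 4.3, $S$ is an interval.*

**Proof.** Let $u=g^+$, and let $N$ be its least period. We have $u_0=1$ and $u_{-1}=\dots=u_{-d+1}=0$. Also $u_{-d}=0$, because $(fu)_0=1$. Hence $N\ge d+1$.

If $N=d+1$, then $u$ is the incidence vector of $(d+1)\mathbb Z$, and $fu=\mathbf 1$ gives $S=[0,d]$. Suppose then that $N\ge d+2$.

By Lemma 4.5, a step of length $\lambda$ with instruction $s$ adds $\lambda(z^su-z^{s+1}u)$. In an integral walk, a nonzero step must start at a tiling $X\ge z^sg^-=z^{s+1}u$. Comparable tilings are equal, so the step goes from $z^{s+1}u$ to $z^su$.

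Consequently, if two successive nonzero steps of an integral walk have instructions $s$ and then $s'$, both in $S$, then $s\equiv s'+1\pmod N$. As $N\ge d+2$, this means

$$s'=s-1. \tag{4.4}$$

Now notice that

$$\tfrac1k\mathbf 1=\tfrac1k\sum_{s\in S}z^{s+1}u=\tfrac1k\sum_{s\in S}z^su .$$

Start at this point and take steps of length $1/k$, using the elements of $S$ in increasing order as instructions. The terms of the first sum are replaced one at a time by those of the second. So we obtain a walk which returns to $\frac1k\mathbf 1$, and we call it a *round*.

Apply Lemma 4.4 to the walk consisting of two rounds, keeping only integral walks of positive weight. By (4.4), each of them has at most one nonzero step in each round. The lengths in a round add up to $1$ on average, so each has exactly one in each round.

One of these walks has its first nonzero step at the instruction $0$. By (4.4), its second nonzero step has instruction $-1$, which is not in $S$. This contradiction shows that $N=d+1$. □

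So if $S$ is not an interval, some $Q_m$ has a vertex with a coordinate strictly between $0$ and $1$. By Lemma 4.1, for all large $n$ it extends to a vertex of $P_{\mathrm c}(\mathscr C_n(S))$ which also has a coordinate equal to $1$. This proves Theorem 1.4(i).

## 5. Applications

### 5.1. Circulant clutters of prime order

The bound in Theorem 1.3 depends on $S$ only through $d$. This lets us treat arbitrary small subsets of $\mathbb Z_n$ when $n$ is prime, by the usual rectification argument (see Bilu, Lev and Ruzsa [5]).

**Proposition 5.1.** *Let $n$ be prime, and let $A\subset\mathbb Z_n$ be a set of size $k\ge3$ which is not an arithmetic progression in $\mathbb Z_n$. Let $H\ge10$ be an integer with $H^{k-1}<n$.*

(i) *$P_{\mathrm p}(\mathscr C_n(A))$ has a vertex with at least $\lfloor H/10\rfloor$ distinct nonzero coordinates and denominator at least $2^{\lfloor H/10\rfloor}$.*

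(ii) *If $A$ is not a translate of $-A$, then $P_{\mathrm c}(\mathscr C_n(A))$ has a vertex with denominator at least $1.32^{H/2-3}/(2kn)$.*

**Proof.** We may assume $0\in A$. Divide $(\mathbb R/\mathbb Z)^{k-1}$ into $H^{k-1}$ half-open cubes of side $1/H$. Two of the points $(ca/n)_{a\in A\setminus\{0\}}$, for $0\le c\le H^{k-1}$, lie in the same cube. Subtracting, we find a unit $c$ of $\mathbb Z_n$ such that every $ca$ is congruent to an integer of absolute value less than $n/H$.

Translate these integers so that the least is $0$. Then divide them by their gcd, which is less than $n$ and hence a unit. We obtain a pattern $S$ with $d<2n/H$ which is the image of $A$ under an invertible affine map of $\mathbb Z_n$.

Thus $\mathscr C_n(S)$ is isomorphic to $\mathscr C_n(A)$, the pattern $S$ is not an interval, and in case (ii) $S\ne d-S$. Now apply Theorems 1.3 and 1.4(iii), using $n/d>H/2$ and $e\le d$. □

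Taking $H=20$ and recalling Theorem 1.1, we obtain a characterization of the consecutive ones clutters by their vertices.

**Corollary 5.2.** *Let $k\ge3$, let $n>20^{k-1}$ be prime, and let $A\subset\mathbb Z_n$ have size $k$. The following are equivalent:*

(i) *All vertices of $P_{\mathrm p}(\mathscr C_n(A))$ are uniform.*

(ii) *$A$ is an arithmetic progression in $\mathbb Z_n$.*

(iii) *$\mathscr C_n(A)$ is isomorphic to $\mathscr C_n^k$.*

**Remark 5.3.** Some lower bound on $n$ is necessary. The clutter $\mathscr C_7(\{0,1,3\})$ is the Fano plane, whose covering polyhedron has $\frac13\mathbf 1$ as its only fractional vertex (see [9]). By Theorem 1.2, all vertices of $P_{\mathrm p}(\mathscr C_7(\{2,4,5,6\}))$ are uniform, although $\{2,4,5,6\}$ is not an arithmetic progression in $\mathbb Z_7$.

### 5.2. Complements of patterns

Shepherd's map preserves the ratios between coordinates, and the vertices of a covering polyhedron have coordinates at most $1$. Applying the map to the vertex of Lemma 2.2, we get:

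**Corollary 5.4.** *Let $S$ be a pattern which is not an interval, $n\ge5d$, and $t=\lfloor n/(5d)\rfloor$. Then $P_{\mathrm c}(\mathscr C_n(\mathbb Z_n\setminus S))$ has a vertex with at least $t$ distinct nonzero coordinates and denominator at least $2^{t-1}$.*

We end with the case which our arguments leave open. Suppose $S$ is not an interval and all roots of $f$ are roots of unity. Then we have no exponential bound for $P_{\mathrm c}(\mathscr C_n(S))$. If $f$ has a repeated root, as for $\{0,1,3,4\}$, Theorem 1.4(ii) still gives unbounded denominators. If it does not, as for $\{0,1,4,5\}$, we have proved only that nonuniform vertices exist. We conjecture that the denominators grow exponentially in both cases.
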